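# Near-Optimal Adaptation to Unconfoundedness in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational records determine the optimal dynamic treatment regime (DTR) when they are unconfounded, but the records cannot reveal whether they are. We ask how small the regret of an online learner can be when the data happen to be unconfounded, if its regret over $T$ patients must stay below $R$ under arbitrary confounding. For all domain sizes, and up to logarithmic factors, the answer is $DT/R$. This holds from the guarantee of the UC-DTR algorithm up to nearly linear $R$. Here $D$ is an explicit quantity that can be exponentially smaller than the number of treatment histories. In a binary $K$-stage DTR, one algorithm keeps the $\tilde O(2^K\sqrt T)$ guarantee of UC-DTR on every instance and has regret $\mathrm{poly}(K,\log T)\sqrt T$ on every unconfounded instance. In contrast, optimism with causal bounds can incur regret $\tilde\Omega(2^K\sqrt T)$ even without confounding.

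## 1 Introduction

Chronic conditions are managed through a series of decisions, each made in light of how the patient has responded so far. A dynamic treatment regime (DTR) describes such a process [1]. Consider a clinic that chooses a first-line therapy, checks for remission, and then chooses a second-line therapy. The clinic holds a large archive of past cases. If its physicians acted only on recorded information, the g-formula [2, 3] turns the archive into a correct model of every policy, and no experiment is needed. If they also acted on unrecorded information, the policy recommended by that model may be poor.

Zhang and Bareinboim [4] gave an online treatment of this problem. Let $|\mathcal S|$ and $|\mathcal X|$ be the numbers of state and treatment sequences. Their algorithm UC-DTR ignores the archive and has regret $\tilde O(\sqrt{|\mathcal S||\mathcal X|T})$. Its variant UC$^c$-DTR also uses causal bounds, which hold under any confounding. Later work exploits sparse causal diagrams [5] and develops such bounds further [6, 7]. The bounds depend only on the observational distribution, so they are equally wide whether or not confounding is present.

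This leaves a question. *Can a learner that must be safe against confounding do much better when there happens to be none?* For multi-armed bandits, it cannot. Lattimore [8] shows that regret $R_0$ against one favored arm out of $a$ forces worst-case regret of order $aT/R_0$. Cheung and Lyu [9] prove a related impossibility for offline data of unknown bias. Similar questions have been studied for untrusted value predictions [10], shifted offline data [11], and a conjectured d-separator in causal bandits [12, 13]. To our knowledge, the trade-off has not been studied for DTRs, where the answer is different.

Our contributions are as follows. (1) We introduce Probe-DTR (Alg. 1), which retains the guarantee of UC-DTR up to logarithms. On unconfounded instances its regret is $\tilde O(\sqrt{|\mathcal X|T})$ however many states there are, and $\tilde O(\sqrt T)$ in the binary case (Thm. 1, Corol. 1). (2) We prove a matching lower bound for all adaptive learners and all domain sizes (Thm. 2, Corol. 2). (3) We show that UC$^c$-DTR does not obtain this improvement (Thm. 3).

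Several tools are borrowed. Testing an assumption and switching algorithms when it fails appears in [12, 14]. We use the identity test of [15], Levin's work-investment strategy [16], and an overlap computation familiar from percolation on trees [17]. The lower bound combines Paninski's random signs [18] with a martingale analysis of likelihood ratios, in the spirit of [19].

### 1.1 Preliminaries

We use the model of [4]. A DTR is a structural causal model with observed variables $S_1,X_1,\dots,S_K,X_K,Y$, each a function of its predecessors and of an unobserved $U$. The state $S_k$ takes $n_k\ge1$ values, the treatment $X_k$ takes $a_k\ge2$ values, and $Y\in[0,1]$. Put
$$|\mathcal S|=\prod_k n_k,\qquad |\mathcal X|=\prod_k a_k,\qquad N=|\mathcal S||\mathcal X|.$$
The learner may replace $Y$ by a Bernoulli variable with mean $Y$, so we take $Y$ to be binary except in Thm. 3.

A *history* is a sequence $(s_1,x_1,\dots,s_k)$, and a *stage-$k$ node* is a sequence $(s_1,x_1,\dots,s_k,x_k)$. Stage-$K$ nodes are *leaves*. A *trajectory* $\omega$ is a leaf followed by an outcome $y$. A policy $\pi$ maps histories to treatments. We write $\omega\in\pi$ if every treatment in $\omega$ is the one prescribed by $\pi$, and likewise for nodes.

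Let $p$ be the law of $S_1$, and let
$$q(\omega)=P_{x_1,\dots,x_K}(s_2,\dots,s_K,y\mid s_1)$$
be the interventional probability of $\omega$ given its initial state. Initial states of probability zero are ignored. Under $\pi$ and given $S_1=s$, the trajectory has law $Q_{s,\pi}(\omega)=q(\omega)I_{\{\omega\in\pi,\,s_1=s\}}$. The value of $\pi$ is $V_\pi=\sum_{\omega\in\pi}p(s_1)q(\omega)y$, and $V^*=\max_\pi V_\pi$.

The learner knows the observational distribution $P$ and the horizon $T\ge2$. In each episode it chooses a policy, possibly at random, and observes the trajectory of a new patient. Its expected regret is $\mathrm{Reg}(T)=E\sum_{t\le T}(V^*-Y^t)$.

Set $L=\lceil C_0\log(NT)\rceil$ for a large absolute constant $C_0$. Note that $K\le\log_2N\le L$. The symbols $\tilde O,\tilde\Omega$ hide powers of $L$, while $O(\cdot)$, $c$ and $C$ involve absolute constants only. By [4, Thm. 1], UC-DTR with failure tolerance $1/T$, run for at most $T$ episodes, has expected regret at most
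$$B(T)=12K\sqrt{NT\log(2KNT^2)}+4K\sqrt{T\log(2T^2)}+1 .$$

## 2 Learning from Possibly Unconfounded Observations

The g-formula estimates $q$ by
$$\hat q(\omega)=P(y\mid s_1,x_1,\dots,s_K,x_K)\prod_{k=2}^K P(s_k\mid s_1,x_1,\dots,s_{k-1},x_{k-1}),\tag{1}$$
where conditionals on null events are taken to be uniform.

**Definition 1 (Unconfounded DTR).** A DTR is *unconfounded* if $q=\hat q$.

This holds under the sequential backdoor condition with positive treatment probabilities [3]. Our algorithm accepts any *reference model* $\hat q$ that is a product of conditional distributions as in Eq. (1), such as one estimated from finitely many records. We measure its error by
$$\beta^2=\max_{s,\pi}\chi^2(Q_{s,\pi}\,\|\,\hat Q_{s,\pi}),$$
where hats denote quantities computed from $\hat q$. The trade-off is governed by the following number.

**Definition 2 (Probing dimension).** For $1\le i\le j\le K$, let
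$$D_{ij}=\prod_{k\le i}a_k\prod_{i<k\le j}n_k\prod_{k>j}a_k\sqrt{n_k},\qquad D=\min_{j}\max_{i\le j}D_{ij}.\tag{2}$$

Each stage contributes $n_ka_k$ to $N$. It contributes only $a_k$, $n_k$ or $a_k\sqrt{n_k}$ to $D$. Since $D_{jj}\ge|\mathcal X|$ and $D\le D_{11}$,
$$|\mathcal X|\le D\le|\mathcal X|\sqrt{|\mathcal S|/n_1},\qquad\text{and hence}\qquad n_1D\le N.\tag{3}$$
If $n_k\le a_k$ for all $k\ge2$, taking $j=K$ shows that $D=|\mathcal X|$.

### 2.1 The Probe-DTR Algorithm

The algorithm follows an optimal policy of the reference model, except when it checks that model using random policies called probes. A probe is nearly optimal in the reference model, so it is cheap if the model is right. It is also held fixed for a block of patients, so that a local error in the model is observed repeatedly.

**Drawing probes.** Let $\hat V(h)$ be the optimal reference value from history $h$, and $\hat V(h,x)$ the optimal value after treatment $x$. Let $\hat\pi(h)$ maximize $\hat V(h,\cdot)$. For a node or trajectory, let $G$ be the sum of the gaps $\hat V(h)-\hat V(h,x)\ge0$ over its decisions. Telescoping gives
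$$\hat V(s)-\hat E_{s,\pi}[Y]=\hat E_{s,\pi}[G].\tag{4}$$
For $\gamma\in(0,1]$, put $\Omega_\gamma=\{\omega:\min\{1,G(\omega)\}\le\gamma\}$.

To draw a *$\gamma$-probe* $\sigma$, first draw a policy $\rho$ with an independent uniform treatment at every history. Set $\sigma(h)=\rho(h)$ if the node $(h,\rho(h))$ has $\min\{1,G\}\le\gamma$, and set $\sigma(h)=\hat\pi(h)$ otherwise. Since $G$ never decreases along a trajectory and $\hat\pi$ adds no gap,
$$\rho\cap\Omega_\gamma\subseteq\sigma\subseteq\Omega_\gamma,\qquad \hat V(s)-\hat E_{s,\sigma}[Y]\le\gamma.\tag{5}$$

**Testing a probe.** We use the following result, with its error probability reduced by majority vote.

**Lemma 1** (Daskalakis, Kamath and Wright [15, Thm. 1]). *There is an absolute constant $C_1\ge1$ with the following property. Let $\hat Q$ be a known distribution on at most $3m$ points, and let $z\in(0,1]$. There is a test on $\lceil C_1L\sqrt m/z\rceil$ independent samples from $Q$ that, with probability at least $1-e^{-L}$, accepts if $\chi^2(Q\|\hat Q)\le z/4$ and rejects if $\sum(\sqrt Q-\sqrt{\hat Q})^2\ge z$.*

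Fix an index $j$ attaining the minimum in Eq. (2), and let $m=\prod_{k>j}n_k$. A policy contains at most $2m$ trajectories extending any given stage-$j$ node.

---

**Algorithm 1: Probe-DTR**

**Input:** reference model $\hat q$, horizon $T$, tolerance $\epsilon\in[1/T,1]$.

1. For $\gamma=1,\frac12,\frac14,\dots$ with $\gamma\ge\epsilon/2$, set $\mu_\gamma=\gamma\epsilon\sqrt m/(8L^2D)$ and do Step 2.
2. For $z=1,\frac12,\frac14,\dots$ with $z\ge\mu_\gamma/4$, repeat the following *round* $\lceil4L^2z/\mu_\gamma\rceil$ times.
   - Draw a $\gamma$-probe $\sigma$. Let $s$ be the initial state of the next patient.
   - Treat patients with $S_1=s$ by $\sigma$ and all others by $\hat\pi$, until $\lceil C_1L\sqrt m/z\rceil$ patients have received $\sigma$.
   - For each stage-$j$ node $v\in\sigma$ starting with $s$, merge all trajectories not extending $v$ into one symbol. Test the merged samples from $\sigma$ against the merged $\hat Q_{s,\sigma}$, using Lem. 1 with threshold $z$. Raise an alarm if any test rejects.
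3. When all rounds are finished, follow $\hat\pi$.

**Monitor.** Let $\gamma_t=\gamma$ if patient $t$ receives a $\gamma$-probe, and $\gamma_t=0$ otherwise. After each episode $t$, raise an alarm if
$$F_t=\sum_{t'\le t}\big(\hat V(S_1^{t'})-Y^{t'}-\gamma_{t'}\big)>\epsilon T+\sqrt{LT}.$$

**Alarm.** At the first alarm, start UC-DTR afresh and use it for all remaining episodes.

---

### 2.2 Theoretical Analysis

All proofs are in Appendix I. The monitor detects rewards that fall short of the reference prediction. The harder task is to detect an untried policy that exceeds it. Define
$$g=V^*-\sum_sp(s)\hat V(s),\qquad d(\omega)=\big(\sqrt{q(\omega)}-\sqrt{\hat q(\omega)}\big)^2 .$$
The next lemma shows that such a policy leaves a discrepancy proportional to the cost $\gamma$ of looking for it.

**Lemma 2.** *Let $\pi^*$ be optimal. If $g\ge\epsilon$, then some $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge g/2$ satisfies*
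$$\sum_{\omega\in\pi^*\cap\Omega_\gamma}p(s_1)d(\omega)\ge\frac{\gamma g}{8L}.$$

A random probe contains any particular trajectory with probability as small as $1/|\mathcal X|$. However, its overlap with $\pi^*$ is concentrated below few nodes, which makes a discrepancy there easier to detect. Let
$$Z(s,\sigma)=\max_v\sum_{\omega\in\sigma,\ \omega\text{ extends }v}d(\omega),$$
where $v$ ranges over the stage-$j$ nodes of $\sigma$ starting with $s$.

**Lemma 3.** *Let $s\sim p$ and let $\sigma$ be an independent $\gamma$-probe. For every policy $\pi$,*
$$E[Z(s,\sigma)]\ge\frac{\sqrt m}{KD}\sum_{\omega\in\pi\cap\Omega_\gamma}p(s_1)d(\omega).$$

Together these lemmas show that $\tilde O(D/(\gamma\epsilon))$ probed patients suffice at scale $\gamma$. If the model is right, each of them costs at most $\gamma$.

**Theorem 1.** *For every reference model and every $\epsilon\in[1/T,1]$, Probe-DTR satisfies the following.*

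*(i) On every DTR,*
$$\mathrm{Reg}(T)\le B(T)+2\epsilon T+O(L^7n_1D/\epsilon).$$

*(ii) If $\beta\le\epsilon/(16L\sqrt D)$, then*
$$\mathrm{Reg}(T)\le O(L^7D/\epsilon)+\beta T.$$

Taking $\epsilon=\sqrt{N/T}$ and using Eq. (3) gives the main consequence.

**Corollary 1.** *For $T\ge N$, Probe-DTR with the reference model (1) has regret $\tilde O(\sqrt{|\mathcal S||\mathcal X|T})$ on every DTR. On every unconfounded DTR, its regret is*
$$\tilde O\big(D\sqrt{T/N}\big)\le\tilde O\big(\sqrt{|\mathcal X|T/n_1}\big).$$
*If $n_k\le a_k$ for all $k\ge2$, the left side is $\tilde O(\sqrt{|\mathcal X|T/|\mathcal S|})$. For binary DTRs it is $\mathrm{poly}(K,\log T)\sqrt T$.*

Exact knowledge of $P$ is not essential. Part (i) holds however $\hat q$ is estimated. For part (ii), suppose the DTR is unconfounded, $P_{\min}=\min_\omega P(\omega)>0$, and Eq. (1) is evaluated on $n_{\rm obs}\ge CK^2L/P_{\min}$ independent records. The multiplicative Chernoff bound, applied to every prefix frequency, gives $\beta=O(K\sqrt{L/(n_{\rm obs}P_{\min})})$ with probability at least $1-1/T$.

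## 3 Limits of Adaptation

### 3.1 The Regret Frontier

We now show that $D$ cannot be replaced by a substantially smaller number. All instances in the next theorem share one observational distribution. The bound therefore applies to any use of that distribution, including causal bounds. Let $\Lambda=\log_2(200N)$.

**Theorem 2.** *Fix any domain sizes, and let $\sqrt{DT}\le R\le T/(2600\Lambda^2)$. There is an unconfounded DTR $M_0$, with observational distribution $P$, such that the following holds. Any learner with regret at most $R$ on every DTR inducing $P$ has regret at least*
$$\frac{c\,DT}{\Lambda^3R}$$
*on $M_0$.*

Let $\Phi(R)$ be the infimum of the worst-case regret over unconfounded DTRs, taken among learners whose regret is at most $R$ on all DTRs with the given domains.

**Corollary 2.** *If $CL^4\sqrt{NT}\le R\le T/(CL^2)$, then*
$$\frac{c}{L^3}\cdot\frac{DT}{R}\le\Phi(R)\le CL^7\cdot\frac{DT}{R}.$$

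For a bandit, $D=N$, and Corol. 2 agrees with [8]. With $n$ states and $a$ treatments at every stage, there are three regimes.

| Regime | $D$ | Regret without confounding at $R=\tilde\Theta(\sqrt{NT})$, up to logarithms |
|---|---|---|
| $n\le a$ | $a^K$ | $(a/n)^{K/2}\sqrt T$ |
| $a\le n\le a^2$ | $a\,n^{K-1}$ | $(n/a)^{K/2-1}\sqrt T$ |
| $n\ge a^2$ | $a^Kn^{(K-1)/2}$ | $\sqrt{a^KT/n}$ |

In the first regime, the trade-off is that of a bandit with $|\mathcal X|$ arms, although the learner competes with all history-dependent policies.

### 3.2 Optimism with Causal Bounds

The separation from UC$^c$-DTR holds for its actual regret as well as for its published guarantee.

**Theorem 3.** *If $T\ge CL^3N$, there is an unconfounded DTR on which both UC-DTR and UC$^c$-DTR, run with failure tolerance $1/T$ and exact causal bounds, have regret at least $c\sqrt{NT}/L^3$.*

## 4 Conclusion

We determined, up to logarithmic factors, how much an online learner can gain from unconfounded data without assuming that they are unconfounded. The product of its regret without confounding and its worst-case regret is $DT$. In multi-stage problems, this permits a gain exponential in $K$ at the worst-case guarantee of UC-DTR. The results are theoretical, and we have not optimized constants or logarithms. Probe-DTR discards the whole reference model at the first alarm. Whether the model can be repaired locally, when strong confounding affects only a few histories, remains open.

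## References

[1] S. A. Murphy. Optimal dynamic treatment regimes. *J. R. Stat. Soc. B*, 65(2):331–355, 2003.

[2] J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7:1393–1512, 1986.

[3] J. Pearl and J. Robins. Probabilistic evaluation of sequential plans from causal models with hidden variables. In *UAI*, 1995.

[4] J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. In *NeurIPS*, 2019.

[5] J. Zhang and E. Bareinboim. Designing optimal dynamic treatment regimes: A causal reinforcement learning approach. In *ICML*, 2020.

[6] E. Bareinboim, J. Zhang, and S. Lee. An introduction to causal reinforcement learning. arXiv:2606.24160, 2026.

[7] A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

[8] T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

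[9] W. C. Cheung and L. Lyu. Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.

[10] N. Golowich and A. Moitra. Can Q-learning be improved with advice? In *COLT*, 2022.

[11] Z. Zhang and S. R. Sinclair. Offline-online reinforcement learning for linear mixture MDPs. arXiv:2604.11994, 2026.

[12] B. Bilodeau, L. Wang, and D. M. Roy. Adaptively exploiting d-separators with causal bandits. In *NeurIPS*, 2022.

[13] Z. Liu, I. Attias, and D. M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. In *ICML*, 2024.

[14] D. Choo, T. Gouleakis, C. K. Ling, and A. Bhattacharyya. Online bipartite matching with imperfect advice. In *ICML*, 2024.

[15] C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? In *SODA*, 2018. arXiv:1708.00002.

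[16] O. Goldreich. On multiple input problems in property testing. In *APPROX/RANDOM*, 2014.

[17] R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 20(4):2043–2088, 1992.

[18] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 54(10):4750–4755, 2008.

[19] S. Chen, B. Huang, J. Li, and A. Liu. Tight bounds for quantum state certification with incoherent measurements. In *FOCS*, 2022.

## Appendix I. Proofs

### Proofs of Lemmas 2 and 3 and Theorem 1

Since $\epsilon\ge1/T$ and $D\le N$, a large enough $C_0$ ensures that Alg. 1 uses at most $L$ scales $\gamma$ and at most $L$ thresholds $z$ per scale. It also ensures that $(NT+2)e^{-L}\le1/T$.

*Proof of Lemma 2.* For every trajectory and every $r>0$,
$$(q-\hat q)y\le d+2\sqrt{\hat q\,d}\le r\hat q+(1+1/r)d.$$
Take $r(\omega)=G(\omega)+g/2$. By Eq. (4),
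$$g=\sum_{\omega\in\pi^*}p(s_1)\big[(q-\hat q)y-\hat qG\big]\le\frac g2+\sum_{\omega\in\pi^*}p(s_1)\Big(1+\frac1{r(\omega)}\Big)d(\omega).$$
Let $\gamma(\omega)$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,r(\omega)\}$. Then $\gamma(\omega)\ge g/2$ and $\omega\in\Omega_{\gamma(\omega)}$. Moreover,
$$1+\frac1{r(\omega)}\le\frac2{\min\{1,r(\omega)\}}\le\frac4{\gamma(\omega)}.$$
Hence $\sum_{\omega\in\pi^*}p(s_1)d(\omega)/\gamma(\omega)\ge g/8$. Since $\gamma(\omega)$ takes at most $L$ values, one of them contributes at least $g/(8L)$. ∎

*Proof of Lemma 3.* Fix $s$, and consider only nodes and trajectories starting with $s$. Let $\rho$ be the uniform policy underlying $\sigma$. Let $W$ be the number of stage-$j$ nodes in $\pi\cap\rho$.

Every trajectory in $\pi\cap\rho\cap\Omega_\gamma$ extends one of these $W$ nodes, and it belongs to $\sigma$ by Eq. (5). Therefore, reading $0/0$ as $0$,
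$$Z(s,\sigma)\ge\sum_{\omega\in\pi\cap\Omega_\gamma}d(\omega)\frac{I_{\{\omega\in\rho\}}}{W}.\tag{6}$$

Fix $\omega\in\pi$ and condition on $\omega\in\rho$, an event of probability $1/|\mathcal X|$. Consider a stage-$j$ node $v\in\pi$ whose longest common prefix of states with $\omega$ has length $i\in\{1,\dots,j\}$. There are at most $\prod_{i<k\le j}n_k$ such nodes. Both $v$ and $\omega$ follow $\pi$, so they share their first $i$ treatments. The remaining decisions of $v$ occur at histories outside $\omega$. Thus $v\in\rho$ with conditional probability $\prod_{i<k\le j}a_k^{-1}$, and
$$|\mathcal X|\,E[W\mid\omega\in\rho]\le|\mathcal X|\sum_{i=1}^j\prod_{i<k\le j}\frac{n_k}{a_k}=\sum_{i=1}^j\frac{D_{ij}}{\sqrt m}\le\frac{KD}{\sqrt m}.$$
Jensen's inequality gives $E[I_{\{\omega\in\rho\}}/W]\ge\sqrt m/(KD)$. Substitute this in Eq. (6) and average over $s$. ∎

*Proof of Theorem 1.* Couple the algorithm with an *unstopped run* of Steps 1–3, which ignores alarms and the horizon. The two agree through episode $\tau$, the smaller of $T$ and the first alarm time. In the unstopped run, the pairs $(s,\sigma)$ of different rounds are independent, with $s\sim p$. Given the past and $(s,\sigma)$, the probed trajectories of a round are independent samples from $Q_{s,\sigma}$.

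The number of probed patients at scale $\gamma$ is at most
$$L\cdot\frac{8L^2z}{\mu_\gamma}\cdot\frac{2C_1L\sqrt m}{z}=O\Big(\frac{L^6D}{\gamma\epsilon}\Big).\tag{7}$$
Consequently, on every run,
$$\sum_t\gamma_t=O(L^7D/\epsilon).\tag{8}$$

**Part (ii).** Every threshold satisfies $z/4\ge\epsilon^2/(256L^2D)\ge\beta^2$. Merging symbols does not increase $\chi^2$, so each test rejects with probability at most $e^{-L}$. Only the first $T$ rounds can matter, and each has at most $N$ tests.

Since total variation is at most $\frac12\sqrt{\chi^2}$, we have $|E_{s,\pi}Y-\hat E_{s,\pi}Y|\le\beta/2$ for all $s,\pi$. Condition on the past, the current policy and $S_1^t$. By Eq. (5), the increment of $F_t$ has mean at most $\beta/2\le\epsilon$, and it lies in an interval of length one. By the maximal Azuma–Hoeffding inequality, the monitor fires by time $T$ with probability at most $e^{-2L}$. The total probability of an alarm is therefore at most $1/T$.

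Before an alarm, the policy used for patient $t$ is within $\gamma_t+\beta$ of the true optimal value from $S_1^t$. After an alarm, it is within $1$. By Eq. (8), the regret is at most $O(L^7D/\epsilon)+\beta T+1$.

**Part (i).** The episodes after $\tau$ contribute at most $B(T)$. For the others, Wald's identity gives
$$E\sum_{t\le\tau}(V^*-Y^t)=g\,E[\tau]+E[F_\tau]+E\sum_{t\le\tau}\gamma_t .$$
The monitor ensures $F_\tau\le\epsilon T+\sqrt{LT}+1$, and Eq. (8) bounds the last term. It remains to bound $gE[\tau]$.

We use some slack in the constants to treat all $g\ge\epsilon/2$ together. In the proof of Lem. 2, round $\min\{1,r(\omega)\}$ up to the nearest scale used by Alg. 1. The smallest such scale is below $\epsilon$, and $\min\{1,r(\omega)\}\ge g/2\ge\epsilon/4$, so this rounding loses a factor of at most $4$. The same argument gives a scale $\gamma\ge g/2$ of Alg. 1 with
$$\sum_{\omega\in\pi^*\cap\Omega_\gamma}p(s_1)d(\omega)\ge\frac{\gamma g}{16L}\ge\frac{\gamma\epsilon}{32L}.$$
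For large $C_0$ we have $4K\le L$, so Lem. 3 gives $E[Z]\ge\mu_\gamma$ at this scale.

Since $Z\le2$,
$$Z\le\frac{\mu_\gamma}2+\sum_z2z\,I_{\{Z\ge z\}},$$
where the sum is over the thresholds of Step 2. Some threshold therefore has $\Pr(Z\ge z)\ge\mu_\gamma/(4Lz)$. With probability at least $1-e^{-L}$, one of its $\lceil4L^2z/\mu_\gamma\rceil$ rounds has $Z\ge z$. In the first such round, the test at the maximizing node rejects with probability at least $1-e^{-L}$.

Let $\tau'$ be the time at which the unstopped run completes all its scales $\gamma\ge g/2$. We have shown that $E[\tau]\le E[\tau']+2Te^{-L}$. A round with $b$ probed patients has expected length
$$\sum_sp(s)\Big(1+\frac{b-1}{p(s)}\Big)\le n_1b.$$
Summing Eq. (7) over $\gamma\ge g/2$ gives $E[\tau']=O(n_1L^6D/(g\epsilon))$. Thus $gE[\tau]=O(n_1L^6D/\epsilon)$ when $g\ge\epsilon/2$.

If $g<\epsilon/2$, then $gE[\tau]\le\epsilon T/2$. Finally, $\sqrt{LT}\le\epsilon T/2+L/(2\epsilon)$. Adding these bounds proves (i). ∎

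### Proofs of Theorem 2 and Corollary 2

We first show that confounding of the last treatment can hide a change in the rewards.

**Lemma 4.** *Consider a DTR whose states and treatments are mutually independent, with uniform treatments. At leaf $\ell$, let $Y$ be Bernoulli with mean $r_0(\ell)$, or equal to $r_0(\ell)$. Suppose $r_0+2(r-r_0)$ takes values in $[0,1]$. Then some DTR has the same observational distribution and transitions, and has interventional mean rewards $r$.*

*Proof.* Let $U$ contain the states, independent uniform treatments $X'_1,\dots,X'_K$, and the outcome noise. The behavior policy is $X_k\leftarrow X'_k$. In the outcome mechanism, replace $r_0(\ell)$ by
$$r_0(\ell)+\frac{a_K}{a_K-1}\big(r(\ell)-r_0(\ell)\big)I_{\{x_K\ne X'_K\}}\in[0,1].$$
Without intervention, the indicator vanishes. Under any policy, $X'_K$ is independent of the leaf, so the mean reward is $r(\ell)$. ∎

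**The instances.** We can write $D_{ij}=\alpha_i\psi_j$, where
$$\alpha_i=\prod_{k\le i}\frac{a_k}{n_k},\qquad \psi_j=\prod_{k\le j}n_k\prod_{k>j}a_k\sqrt{n_k}.$$
Let $j_0$ minimize $\psi_j$, and fix $i$ maximizing $\alpha_i$ over $i\le j_0$. Then $D_{ij}\ge D_{ij_0}\ge D$ for every $j\ge i$.

From now on, $j$ is a free index. Put $A=a_1\cdots a_i$, $m_j=\prod_{k>j}n_k$ and $b_j=\prod_{k>j}a_k$. The preceding inequality reads
$$\frac DA\le\frac{m_ib_j}{\sqrt{m_j}}\quad(i\le j\le K),\qquad\text{and in particular}\quad\frac DA\le m_i.\tag{9}$$

Let $\delta=65R/T$, so that $\delta\le1/(40\Lambda^2)$. In $M_0$, the states $S_1,\dots,S_i$ are constant. All later states and all treatments are independent and uniform. Call one first treatment *safe* and the others *risky*. The outcome is Bernoulli with mean $\frac12+\frac\delta8$ after the safe treatment, and with mean $\frac12$ otherwise. This DTR is unconfounded. It has at least $A/2$ reachable risky nodes at stage $i$.

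For such a node $u$, define a random alternative as follows. Draw a uniform policy below $u$, and call its $m_i$ leaves *planted*. Give each planted leaf the mean $(1\pm\delta)/2$, with independent fair signs. Leave everything else unchanged. By Lem. 4, every alternative is realized by a DTR with the observational distribution of $M_0$.

Let $\Pr_0$ be the law of the learner's transcript under $M_0$, and $\Pr_u$ its law averaged over these alternatives. Let $T_u$ be the number of episodes passing through $u$, and set
$$H=\frac{D}{400\Lambda^3A\delta^2}.$$

**Lemma 5.** *For any learner and any transcript event $\mathcal E\subseteq\{T_u\le H\}$,*
$$\Pr_u(\mathcal E)\ge0.9\,\big(\Pr_0(\mathcal E)-0.05\big).$$

*Proof.* We work under $\Pr_0$ and index time by the first $\lfloor H\rfloor$ visits to $u$. If there are fewer, append arbitrary visits after episode $T$. Let $\mathcal F_t$ contain everything preceding visit $t$, including the policy chosen for it. Given $\mathcal F_t$, the later states are uniform and determine a leaf $\ell_t$. The outcome of that visit, recoded as $\xi_t=2Y-1$, is an independent fair sign.

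**Likelihood ratios.** For leaves $\ell$ and stage-$j$ nodes $v$ extending $u$, with $i\le j<K$, define
$$\lambda_\ell=\tfrac12\prod(1+\delta\xi)+\tfrac12\prod(1-\delta\xi),\qquad \lambda_v=\prod_s\frac1{a_{j+1}}\sum_x\lambda_{(v,s,x)}.$$
The products in $\lambda_\ell$ run over the outcomes seen so far at $\ell$. The planted choices in disjoint subtrees are independent, so $\lambda_u$ is the likelihood ratio of $\Pr_u$ to $\Pr_0$.

Let $\Sigma_\ell$ be the sum of the signs seen so far at $\ell$. A new outcome $\xi$ at $\ell$ multiplies $\lambda_\ell$ by $1+f_\ell\xi$, where
$$f_\ell=\delta\tanh(\Sigma_\ell\operatorname{artanh}\delta),\qquad |f_\ell|\le\min\{\delta,\delta^2|\Sigma_\ell|\}.$$
The last bound uses subadditivity of $\tanh$ on $[0,\infty)$ and the fact that $\Sigma_\ell$ is an integer.

For each ancestor $v$ of $\ell$, the same outcome multiplies $\lambda_v$ by $1+w_{v\ell}f_\ell\xi$. Here $w_{v\ell}\le1$ is the product of the ratios
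$$\lambda_{(v',s,x)}\Big/\sum_{x'}\lambda_{(v',s,x')}$$
over the steps $(v',s,x)$ leading from $v$ to $\ell$.

**Stopping.** Put $\nu_j=2Hm_j/m_i+\Lambda$. Stop immediately after the first visit that violates one of the following conditions, for some stage-$j$ node $v$ or leaf $\ell$ in the subtree:

- (a) $|\log\lambda_v|\le1/(10\Lambda)$;
- (b) $v$ has been visited at most $\nu_j$ times;
- (c) $\Sigma_\ell^2\le2\Lambda\nu_K$.

Each visit passes through $v$ with conditional probability at most $m_j/m_i$. Its visit count therefore has exponential moment at most $\exp((e-1)Hm_j/m_i)$. So (b) fails at $v$ with probability at most $e^{-\Lambda}$. By the maximal Hoeffding inequality, (c) fails during the first $\nu_K$ visits to a given leaf with probability at most $2e^{-\Lambda}$.

To control (a), fix a stage-$j$ node $v$. Let $\zeta_t=w_{v\ell_t}f_{\ell_t}$ if visit $t$ passes through $v$ and we have not already stopped, and let $\zeta_t=0$ otherwise. The stopped value of $\lambda_v$ is $\prod_t(1+\zeta_t\xi_t)$.

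Before stopping, (a) and $K\le\Lambda$ give $w_{v\ell}^2\le e^{0.4}/b_j^2\le2/b_j^2$. The current policy can reach at most $m_j$ leaves below $v$, each with probability $1/m_i$. By (b), at most $\nu_j$ of these have $\Sigma_\ell\ne0$. Also,
$$\nu_K\min\{m_j,\nu_j\}\le2Hm_j/m_i+\Lambda\nu_j\le2\Lambda\nu_j.$$
Using (c), we obtain
$$E[\zeta_t^2\mid\mathcal F_t]\le\frac{2\delta^4}{b_j^2}\cdot\frac{2\Lambda\nu_K\min\{m_j,\nu_j\}}{m_i}\le\frac{8\Lambda^2\delta^4\nu_j}{m_ib_j^2}.$$
By Eq. (9), $H$ times the right side equals
$$\frac{16\Lambda^2(H\delta^2)^2m_j}{m_i^2b_j^2}+\frac{8\Lambda^3\delta^2(H\delta^2)}{m_ib_j^2}\le\frac1{10^4\Lambda^4}+\frac{\delta^2}{50}\le\frac1{1600\Lambda^4}.\tag{10}$$

Let $\kappa=20\Lambda^2$, so that $\kappa|\zeta_t|\le\frac12$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, averaging over $\xi_t$ gives
$$E\big[(1+\zeta_t\xi_t)^{\pm\kappa}\mid\mathcal F_t,\ell_t\big]\le e^{\kappa\zeta_t^2}\cosh(\kappa\zeta_t)\le1+4\kappa^2\zeta_t^2.$$
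Iterating and using Eq. (10), the stopped ratio satisfies $E[\lambda_v^{\pm\kappa}]\le e$. By Markov's inequality, it violates (a) with probability at most $2e^{1-2\Lambda}\le2e^{-\Lambda}$.

The subtree has at most $2N$ nodes. The probability that any condition ever fails is therefore at most $10Ne^{-\Lambda}\le0.05$. If none fails and $T_u\le H$, the likelihood ratio of the actual transcript is at least $e^{-0.1}>0.9$. Integrating it over $\mathcal E$ proves the claim. ∎

*Proof of Theorem 2.* Let $T'$ count the risky episodes. The regret on $M_0$ is $\frac\delta8E_0[T']$. Since $R\ge\sqrt{DT}$, we have $AH/2\le T$.

Suppose that $E_0[T']<AH/120$. Then $E_0[T']<T/60$, and some reachable risky node $u$ has $E_0[T_u]<H/60$. By Markov's inequality, the event
$$\mathcal E=\{T'\le T/2,\ T_u\le H\}$$
has $\Pr_0(\mathcal E)\ge0.95$. Lem. 5 then gives $\Pr_u(\mathcal E)>3/4$.

With probability at least $1/2$, at least half of the planted signs are positive. In that case $V^*\ge\frac12+\frac\delta4$. Indeed, if $i=K$, the single planted leaf has mean $(1+\delta)/2$. If $i<K$, follow the planted policy and change the last treatment wherever the sign is negative. On such an instance, every safe episode costs at least $\delta/8$.

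This event and $\mathcal E$ hold together with probability at least $1/4$. Since $V^*-V_{\pi_t}\ge0$ in every episode, the regret averaged over the alternatives is at least
$$\frac14\cdot\frac T2\cdot\frac\delta8=\frac{65}{64}R,$$
a contradiction. The regret on $M_0$ is therefore at least $\delta AH/960=c\,DT/(\Lambda^3R)$. ∎

*Proof of Corollary 2.* The lower bound follows from Thm. 2, since $D\le N$ and $\Lambda=O(L)$. For the upper bound, take $\epsilon=R/(6T)$ in Thm. 1. We have $B(T)=O(L^{3/2}\sqrt{NT})$ and $n_1D\le N$. For large $C$, each of the three terms in part (i) is thus at most $R/3$. Part (ii), with $\beta=0$, completes the proof. ∎

### Proof of Theorem 3

We recall the relevant facts from [4, Algs. 1–2 and proof of Lem. 3]. Let $c_t(v)$ count the visits to node $v$ before episode $t$. Regard the law of $S_1$ as the transition at the stage-$0$ node, and put $n_{K+1}=1$.

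Both algorithms maximize value over policies and over a confidence set of models. UC$^c$-DTR intersects this set with bounds valid for every DTR inducing $P$. The confidence radius at a stage-$k$ node is $O\big(\sqrt{Ln_{k+1}/\max\{1,c_t(v)\}}\big)$, measured in $\ell_1$ for transitions. At a leaf, the radius is at least $\max\{1,c_t(\ell)\}^{-1/2}$. The event $\mathcal G_t$ that the set contains the true model satisfies $\sum_t\Pr(\mathcal G_t^c)\le1$.

*Proof.* Let all states and treatments be independent and uniform, and put $\Delta=\sqrt{N/T}\le\frac14$. Let $Y=\frac12+\Delta$ after one safe first treatment, and $Y=\frac12$ otherwise. This DTR is unconfounded. The regret is $\Delta E[T']$, where $T'$ counts the risky episodes. Let $V_t^+$ be the optimistic value in episode $t$.

On $\mathcal G_t$, keep the true transitions and raise the mean at every risky leaf to $\frac12+\frac14(1+c_t(\ell))^{-1/2}$. Observed rewards are exact, so this model lies in the confidence set. By Lem. 4, it also satisfies the causal bounds.

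A uniformly random risky policy reaches a uniform risky leaf, and there are at least $N/2$ such leaves. By Jensen's inequality, on $\mathcal G_t$,
$$V_t^+-V_{\pi_t}\ge\tfrac14(1+2T'/N)^{-1/2}-\Delta.\tag{11}$$

For an upper bound, replace the optimistic transitions and rewards by the true ones, one stage at a time. On $\mathcal G_t$, this bounds $V_t^+-V_{\pi_t}$ by twice the conditional expectation of the sum of radii along the next trajectory. There are at most $N/n_{k+1}$ nodes at stage $k$. If $v_k^t$ is the one visited in episode $t$, Cauchy–Schwarz gives
$$\sum_t\max\{1,c_t(v_k^t)\}^{-1/2}\le3\sqrt{NT/n_{k+1}}.$$
Summing over the stages,
$$\sum_tE\big[(V_t^+-V_{\pi_t})I_{\mathcal G_t}\big]=O(L^{3/2}\sqrt{NT}).\tag{12}$$

Eqs. (11) and (12), with another application of Jensen's inequality, give
$$(1+2E[T']/N)^{-1/2}=O\big(L^{3/2}\sqrt{N/T}\big).$$
For $T\ge CL^3N$ with $C$ large, this implies $E[T']\ge cT/L^3$. Multiplying by $\Delta$ proves the theorem. ∎
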